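# Reachable states and optimal supports for the one-dimensional heat equation controlled from a measurable set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which states the 1-D Dirichlet heat equation can reach exactly when an $L^2$ control acts on a measurable set or, more generally, through a density $0\le\theta\le1$. The answer involves one weight in the complex plane, the mass $m(x+iy)$ of $\theta$ on $(x-|y|,x+|y|)$. For every $\theta$, a reachable state has an extension $V$ with $\int|\bar\partial V|^2/m<\infty$, and a state is reachable whenever its primitive has such an extension with $m^3$ in place of $m$. The exponent 3 is optimal. If $\theta$ is reverse doubling, the first condition is necessary and sufficient. For a finite union of intervals, this gives the exact reachable space through a Hardy-type condition on squares. We also characterize the densities from which all smooth, or all Gevrey, targets compatible with the boundary conditions can be reached. Finally, we minimize the cost over the open supports of given measure, and prove that a unique optimal support exists for a Baire-generic target in $H^1_0$.

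**Key words:** Heat equation, Reachable space, Measurable control sets, Pseudoanalytic extension, Optimal design.

## 1 Introduction and problem statement

The region where a control acts determines both what a task costs and which tasks are possible. The first aspect is the subject of optimal actuator design. For the null control of the heat equation, Münch and Periago [18] minimized the cost over all supports of a given measure and showed that the problem relaxes to one posed over densities; see [11, 22] for later work. Such problems lead to supports with no regularity. Null controllability is not affected, since it holds from every set of positive measure [2, 18]. The set of exactly reachable states, however, depends on the fine structure of the support. We describe this dependence in one space dimension, and then study the design problem for a prescribed target.

Let $\Omega=(0,1)$, $T>0$ and $0<L<1$. Let $\overline{\mathcal U}_L$ be the set of densities $\theta\in L^\infty(\Omega;[0,1])$ with $\int_\Omega\theta=L$, and $\mathcal U_L$ the subset of characteristic functions $\mathcal X_\omega$ of open sets. For $\theta\in\overline{\mathcal U}_L$ we consider

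$$
\begin{cases}u_t-u_{xx}=\theta(x)h(t,x)&\text{in }(0,T)\times\Omega,\\ u|_{\partial\Omega}=0,\qquad u(0,\cdot)=0.\end{cases}\tag{1}
$$

The cost of a target $v\in L^2(\Omega)$ and the reachable space are

$$
J(\theta;v)=\inf\Big\{\int_0^T\!\!\int_\Omega\theta|h|^2:\ u(T)=v\Big\},\qquad \mathcal R_\theta=\{v:J(\theta;v)<\infty\}.\tag{2}
$$

The energy estimate gives $\mathcal R_\theta\subset H_0^1(\Omega)$. Let $e^{t\Delta}$ be the Dirichlet heat semigroup. By the usual duality,

$$
J(\theta;v)=\sup_{\varphi\ne0}\frac{|\int_\Omega v\varphi|^2}{Q_T(\varphi)},\qquad Q_T(\varphi)=\int_0^T\!\!\int_\Omega\theta\,|e^{t\Delta}\varphi|^2,\tag{3}
$$

where $\varphi$ runs over the finite sine sums. Thus $\mathcal R_\theta$ is the dual of the completion $H_\theta$ of these sums for $Q_T^{1/2}$. The size of $H_\theta$ is what makes the computation of minimal controls ill-posed [18, 19].

We use the uniform observability inequality of [18, Lemma 2.1], extended there to densities:

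$$
\|e^{T\Delta}\varphi\|_{L^2(\Omega)}^2\le C(T,L)\,Q_T(\varphi)\qquad\text{for all }\theta\in\overline{\mathcal U}_L,\ \varphi\in L^2(\Omega).\tag{4}
$$

Writing $Q=Q_\infty$, it implies

$$
Q_T\le Q\le C(T,L)\,Q_T.\tag{5}
$$

Hence $\mathcal R_\theta$ does not depend on $T$. By (4), it is also unchanged if the initial datum in (1) is any element of $L^2(\Omega)$.

The study of reachable states goes back to Fattorini and Russell [9]. For boundary controls, the works [6, 8, 12, 14, 16, 20] led to the theorem of Hartmann and Orsoni [13]: the reachable space is the Bergman space of the square whose diagonal is $\Omega$. The corresponding small-time cost was recently estimated by Glass [10]. Less is known for internal controls. When the support is an interval, Chen and Rosier [3] proved that reachable states are $H^1$ and extend holomorphically to the squares built on the uncontrolled intervals, with a converse under a stronger extension hypothesis. To our knowledge, the exact space had not been identified even in that case. For a dense support there is no uncontrolled interval, and holomorphic extension to squares gives no condition at all.

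We replace holomorphy by a quantitative bound on $\bar\partial=\frac12(\partial_x+i\partial_y)$, in the spirit of Dyn'kin's pseudoanalytic extensions [7]. Extend $\theta$ to an even 2-periodic function, and every target to an odd 2-periodic function. Put $d\mu=\theta\,dx$ and

$$
m(x+iy)=\mu\big((x-|y|,x+|y|)\big).\tag{6}
$$

Let $S=(-1,1)\times\mathbb R\subset\mathbb C$, with area measure $dA$. For $q\geq1$ and a 2-periodic function $v$, define

$$
\mathcal E_q(v)=\inf_V\int_S\frac{|\bar\partial V|^2}{m^q}\,dA.\tag{7}
$$

The infimum runs over the 2-periodic $V\in H^1_{loc}(\mathbb C)$ such that $\nabla V\in L^2(S)$, $V|_{\mathbb R}=v$, and $\bar\partial V=0$ a.e. on $\{m=0\}$. We write $\partial^{-1}v(x)=\int_0^xv$. In Theorem 2.1 we prove, for every $\theta\in\overline{\mathcal U}_L$, that

$$
\mathcal E_1(v)\le J(\theta;v)\le C(T,L)\,\mathcal E_3(\partial^{-1}v).\tag{8}
$$

Denote by $\kappa I$ the interval with the same center as $I$ and length $\kappa|I|$. We call $\theta$ *reverse doubling* if, for some $\kappa>1$,

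$$
\mu(\kappa I)\ge2\mu(I)\qquad\text{for every bounded interval }I\subset\mathbb R.\tag{9}
$$

Under this condition, $J(\theta;v)$ is comparable to $\mathcal E_1(v)$, which identifies both $\mathcal R_\theta$ and $H_\theta$ (Theorem 2.2). The description becomes explicit for finite unions of intervals, and more generally for closed sets with a lower density bound (Theorem 2.3). For arbitrary $\theta$, Theorem 2.4 gives necessary and sufficient conditions for reaching all targets whose odd periodic extension is smooth, or Gevrey. Proposition 2.1 shows that (9) cannot simply be dropped and that the exponent 3 cannot be lowered.

In a second part we consider the design problem

$$
(P)\qquad\inf_{\mathcal X_\omega\in\mathcal U_L}J(\mathcal X_\omega;v).
$$

It was explored numerically in [18], with an approximate final condition, and the density computed for a sharply peaked target was close to a characteristic function. We prove that relaxation is valid for every $v\in H_0^1(\Omega)$ (Theorem 3.1), and that $(P)$ has a unique classical solution for a generic $v\in H_0^1(\Omega)$ (Theorem 3.2). The last section lists what remains open.

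## 2 Mathematical analysis of the reachable space

In this section functions may be complex valued, $z=x+iy$, and $\simeq$ means that a ratio is bounded above and below by positive constants.

### 2.1 An exact transmutation identity

We associate with each other the finite sums

$$
\varphi(x)=\sum_{k\ge1}c_k\sin(k\pi x),\qquad f(z)=\sum_{k\ge1}c_ke^{ik\pi z},\tag{10}
$$

and denote by $\mathcal P$ the space of these $f$. For a target $v$ we have $\int_{-1}^1vf=2i\int_\Omega v\varphi$. Set $\Pi=(-1,1)\times(0,\infty)$ and, for $a\in\mathbb R$,

$$
d_a(z)=y-|x-a|,\qquad\Gamma_a=\{d_a>0\},\qquad W_a(z)=f(z)-f(z-2a).
$$

For $y>0$ we have $m(z)=\mu\{a:z\in\Gamma_a\}$. Hence, for a 2-periodic function $g\ge0$,

$$
\int_{-1}^1\int_{\Gamma_a}g\,dA\,d\mu(a)=\int_\Pi g\,m\,dA.\tag{11}
$$

Large values of $y$ will be handled by two facts. First, $Ly\le m\le4Ly$ for $y\ge1$. Second, $e^{2\pi y}\int_{-1}^1|g(x+iy)|^2dx$ is nonincreasing in $y$ for $g\in\mathcal P$. Therefore, for $Y\ge1$ and $q\ge0$,

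$$
\int_{\Pi\cap\{y>Y\}}|g|^2y^q\,dA\le C(Y,q)\int_{\Pi\cap\{Y<y<Y+1\}}|g|^2\,dA.\tag{12}
$$

**Lemma 2.1** *For every $a\in\mathbb R$,*

$$
\int_0^\infty|e^{t\Delta}\varphi(a)|^2dt=\frac14\int_{\Gamma_0}|f(z+a)-f(z-a)|^2dA=\frac14\int_{\Gamma_a}|W_a|^2dA.\tag{13}
$$

*Consequently,*

$$
Q(\varphi)\le\frac12\int_\Pi|f|^2m\,dA.\tag{14}
$$

*Proof.* For $\xi,\eta>0$,

$$
\int_{\Gamma_0}e^{i\xi z}\,\overline{e^{i\eta z}}\,dA=\int_0^\infty e^{-(\xi+\eta)y}\,\frac{2\sin((\xi-\eta)y)}{\xi-\eta}\,dy=\frac1{\xi^2+\eta^2}=\int_0^\infty e^{-\xi^2t}e^{-\eta^2t}dt.
$$

Since $f(z+a)-f(z-a)=2i\sum c_k\sin(k\pi a)e^{ik\pi z}$, this gives (13). The middle term of (13) is at most $\frac12\int_{\Gamma_a}|f|^2+\frac12\int_{\Gamma_{-a}}|f|^2$. Integrating for $\mu$ over $\Omega$, and using the evenness of $\mu$ and (11), we get (14). ■

At a single point $a$, (13) is in substance a dual form of the isometry of Aikawa, Hayashi and Saitoh [1]. It can also be read as an isometric variant of the transmutations of [8, 17]. Indeed, for fixed $y$, the function $f(z+a)-f(z-a)$ solves the wave equation with time $x$ and position $a$, and it is observed during $|x|<y$.

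**Lemma 2.2** *Let $v\in L^2_{loc}(\mathbb R)$ be 2-periodic, and odd or even. For $q\geq1$,*

$$
\mathcal E_q(v)=\frac12\sup_{f\in\mathcal P\setminus\{0\}}\frac{|\int_{-1}^1vf|^2}{\int_\Pi|f|^2m^q\,dA}.\tag{15}
$$

*Proof.* Let $\Lambda$ be the supremum, and write $v(-x)=\pm v(x)$. If $V$ is admissible in (7), then $\|V(\cdot+iy)\|_{L^2(-1,1)}=O(\sqrt y)$ as $y\to\infty$. Green's formula gives

$$
\int_{-1}^1Vf\,dx=2i\int_\Pi f\,\bar\partial V\,dA.\tag{16}
$$

Thus $\Lambda\le4\int_\Pi|\bar\partial V|^2m^{-q}$. Adding the same bound for $\pm V(-z)$, we obtain $\Lambda\le2\mathcal E_q(v)$.

Conversely, suppose $\Lambda<\infty$. There is $f_0$ in the closure of $\mathcal P$ in $L^2(\Pi,m^qdA)$, of squared norm $\Lambda$, such that $\int_{-1}^1vf=\int_\Pi f\overline{f_0}\,m^q$ for all $f\in\mathcal P$. Put $g=\overline{f_0}\,m^q/(2i)$ on $\Pi$ and $g(z)=\mp g(-z)$ on $-\Pi$. Then $\int_S|g|^2m^{-q}=\Lambda/2$.

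By (12), $\int_\Pi|f|^2m^{2q}\le C\int_\Pi|f|^2m^q$ on $\mathcal P$, hence on its closure. So $g\in L^2(S)$. We solve $\bar\partial V=g$, with $V$ periodic and $\nabla V\in L^2(S)$, by the Fourier transform for the nonzero modes in $x$ and by integration in $y$ for the zero mode. Replacing $V$ by $(V(z)\pm V(-z))/2$, we may assume that its trace has the parity of $v$. By (16), this trace and $v$ have the same integrals against $e^{ik\pi x}$ for $k\ge1$. By parity they differ by a constant, which we subtract from $V$. Hence $\mathcal E_q(v)\le\Lambda/2$. ■

### 2.2 Observability at all scales

The difficulty is to reverse (14), because the two terms of $W_a$ may cancel. We separate them by comparing nearby points of the support, at every scale. The spread of the support in an interval is measured by its moment of inertia

$$
M(I)=\min_{c\in\mathbb R}\int_I|a-c|^2d\mu(a),\qquad\text{so that}\qquad\iint_{I\times I}|a-b|^2d\mu\,d\mu=2\mu(I)M(I).
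$$

Let $\mathcal D$ be the family of dyadic intervals $[j2^{-k},(j+1)2^{-k})\subset\mathbb R$ of length at most 2. For $I\in\mathcal D$ with center $a_I$, write $d_I=d_{a_I}$. Given $K\ge1$, set

$$
\Sigma_I=\{K|I|<d_I<4K|I|\},\qquad\Sigma_I^*=\{\tfrac34K|I|<d_I<5K|I|\},
$$

where the upper bounds are omitted when $|I|=2$. These sets have two covering properties.

**(a)** *If $d_I(z)>K|I|$, then $z\in\Sigma_{\tilde I}$ for some $\tilde I\in\mathcal D$ containing $I$.* Take the largest $\tilde I\supset I$ with $d_{\tilde I}(z)>K|\tilde I|$. If $|\tilde I|<2$, comparison with its parent gives $d_{\tilde I}(z)\le(2K+\frac12)|\tilde I|$.

**(b)** *If $z\in\Gamma_a$, there is $I\in\mathcal D$ with $a\in I$, $z\in\Sigma_I$ and $|I|\ge\min(d_a(z),1)/(5K)$.* Apply (a) to a small dyadic interval containing $a$, and use $|d_a-d_I|\le|I|/2$.

**Lemma 2.3 (Multiscale Observability Inequality)** *Let $\kappa,A\ge1$, and let $\nu:\mathcal D\to[0,\infty)$ be invariant under translation by 2. Assume that every $I\in\mathcal D$, with halves $I'$ and $I''$, satisfies*

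$$
\max\big(\nu(I'),\nu(I'')\big)\le\nu(I)\le A\big(\nu(I')+\nu(I'')\big),\qquad\nu(I)\le M(\kappa I).\tag{17}
$$

*Then there are $K$ and $C$, depending only on $\kappa$ and $A$, such that*

$$
\int_\Pi|f'|^2w\,dA\le C\,Q(\varphi),\qquad w=\sum_{I\in\mathcal D}\nu(I)\mathcal X_{\Sigma_I}.\tag{18}
$$

*Proof.* By periodicity, the left side equals

$$
X=\sum_{I\subset[0,2)}\nu(I)\int_{\Sigma_I}|f'|^2dA.
$$

It is finite, because $\nu(I)\le\kappa^3|I|^3$ and $\sup_a\int_{\Gamma_a}|f'|^2<\infty$.

Take $K\ge32\kappa$. Fix $I$ and $a,b\in\kappa I$. Put $\tau=2(b-a)$ and $\rho=K|I|/8$, so that $|\tau|\le\rho/2$. For $z\in\Sigma_I$, the disc $B(z,\rho)$ lies in $\Sigma_I^*$. The definition of $W$ gives

$$
W_b(z+\tau)-W_a(z)=f(z+\tau)-f(z).
$$

By Taylor's formula and Cauchy's estimates,

$$
|f(z+\tau)-f(z)-\tau f'(z)|^2\le C\tau^4\rho^{-4}\int_{B(z,\rho)}|f'|^2dA.
$$

Integrating over $z\in\Sigma_I$ and using $|\tau|/\rho\le16\kappa/K$, we find

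$$
(b-a)^2B_I\le\int_{\Sigma_I^*}\big(|W_a|^2+|W_b|^2\big)dA,\qquad B_I=\int_{\Sigma_I}|f'|^2-C_0\frac{\kappa^2}{K^2}\int_{\Sigma_I^*}|f'|^2,
$$

with $C_0$ absolute. We integrate for $\mu\otimes\mu$ over $\kappa I\times\kappa I$ and use (17):

$$
\nu(I)B_I\le\int_{\kappa I}\int_{\Sigma_I^*}|W_a|^2\,dA\,d\mu(a).\tag{19}
$$

This inequality is trivial if $B_I\le0$ or $\nu(I)=0$.

We now sum (19) over $I\subset[0,2)$. If $a\in\kappa I$ and $z\in\Sigma_I^*$, then $d_a(z)>K|I|/2$, and also $d_a(z)<6K|I|$ unless $|I|=2$. So $z\in\Gamma_a$, and a given pair $(a,z)$ occurs for at most $5(\kappa+1)$ intervals. The points $a$ range over at most $\kappa+1$ periods. By (13), the right sides of (19) add up to at most $40(\kappa+1)^2Q(\varphi)$.

It remains to absorb the negative parts of the $B_I$. A point of $\Sigma_I^*$ with $d_I\le K|I|$ belongs to both $\Sigma_{I'}$ and $\Sigma_{I''}$. Any other point of $\Sigma_I^*\setminus\Sigma_I$ belongs to $\Sigma_{\hat I}$, where $\hat I$ is the parent of $I$; this case does not occur if $|I|=2$. By (17),

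$$
\nu(I)\mathcal X_{\Sigma_I^*}\le\nu(I)\mathcal X_{\Sigma_I}+A\nu(I')\mathcal X_{\Sigma_{I'}}+A\nu(I'')\mathcal X_{\Sigma_{I''}}+\nu(\hat I)\mathcal X_{\Sigma_{\hat I}}.
$$

Hence $\sum\nu(I)\int_{\Sigma_I^*}|f'|^2\le(A+3)X$. We conclude by choosing $K$ so that $C_0(A+3)\kappa^2/K^2\le1/2$. ■

### 2.3 Arbitrary supports and densities

The weight $w$ only involves intervals lying well inside $(x-y,x+y)$. To recover the full mass $m$, we use a good-$\lambda$ argument, related to the theory of dominating sets in Bergman spaces [15]. For $y>0$ put

$$
m_K(z)=\sup\{\mu(I):I\in\mathcal D,\ d_I(z)>K|I|\}.
$$

**Lemma 2.4** *For $g\in\mathcal P$ we have $\int_\Pi|g|^2m^3\,dA\le C(K)\int_\Pi|g|^2m_K^3\,dA$.*

*Proof.* Consider the rectangles

$$
R=\{|x|<\tfrac14,\ -\tfrac12<y<2K+3\},\qquad R'=R\cap\{y>2K+2\}.
$$

By Montel's theorem and analytic continuation, for every $\varepsilon>0$ there is $C_\varepsilon$ such that all holomorphic functions $G$ on $R$ satisfy

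$$
|G(0)|^2\le\varepsilon\int_R|G|^2dA+C_\varepsilon\int_{R'}|G|^2dA.\tag{20}
$$

Fix $\lambda>0$ and let $y_\lambda(x)=\max\{y\ge0:m(x+iy)\le\lambda\}$. This function is periodic and 1-Lipschitz. With $\ell(z)=y-y_\lambda(x)$, we have $\{m>\lambda\}=\{\ell>0\}$ in the upper half-plane.

Let $z$ satisfy $0<y<2$ and $m(z)>2\lambda$, and write $\ell=\ell(z)\in(0,2)$. The two end intervals of length $\ell$ of $(x-y,x+y)$ have total mass larger than $\lambda$. They meet at most four dyadic intervals whose length lies in $[\ell,2\ell)$. One of these, say $I\in\mathcal D$, satisfies $\mu(I)>\lambda/4$ and $|a_I-x|<y+\ell$. Therefore:

- on $z+\ell R'$ we have $d_I>2K\ell>K|I|$, so $m_K>\lambda/4$;
- for $\zeta\in z+\ell R$ we have $\ell/4<\ell(\zeta)<(2K+5)\ell$, so $m(\zeta)>\lambda$.

By the second property, for fixed $\zeta$, the integral of $\ell(z)^{-2}$ over the points $z$ such that $\zeta\in z+\ell(z)R$ is at most $C_1=C_1(K)$. Apply (20) to $G=g(z+\ell\,\cdot)$, integrate in $z$ and use periodicity:

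$$
\int_{\Pi\cap\{m>2\lambda,\ y<2\}}|g|^2\le C_1\varepsilon\int_{\Pi\cap\{m>\lambda\}}|g|^2+C_1C_\varepsilon\int_{\Pi\cap\{m_K>\lambda/4\}}|g|^2.
$$

Integration against $3\lambda^2d\lambda$ gives

$$
\frac18\int_{\Pi\cap\{y<2\}}|g|^2m^3\le C_1\varepsilon\int_\Pi|g|^2m^3+64\,C_1C_\varepsilon\int_\Pi|g|^2m_K^3.
$$

By (12) with $Y=1$, the left side is at least an absolute constant times the finite quantity $\int_\Pi|g|^2m^3$. It suffices to take $\varepsilon$ small. ■

We can now prove the first main result.

**Theorem 2.1** *There is an absolute constant $c>0$ such that, for every $\theta\in\overline{\mathcal U}_L$ and every pair (10),*

$$
c\int_\Pi|f'|^2m^3\,dA\le Q(\varphi)\le\frac12\int_\Pi|f|^2m\,dA.\tag{21}
$$

*Consequently, every $v\in L^2(\Omega)$ satisfies*

$$
\mathcal E_1(v)\le J(\theta;v)\le C(T,L)\,\mathcal E_3(\partial^{-1}v).
$$

*Proof.* Since $\theta\le1$, the moment of inertia of a given mass is smallest when that mass fills an interval. Thus $M(I)\ge\mu(I)^3/12$. The function $\nu(I)=\mu(I)^3/12$ satisfies (17) with $\kappa=1$ and $A=4$. Property (a) gives $m_K^3\le12w$. Lemma 2.3, and Lemma 2.4 with $g=f'$, yield the left inequality in (21). The right one is (14).

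The bound $\mathcal E_1(v)\le J(\theta;v)$ follows from (3), (14) and (15). For the other bound, we integrate by parts and use (15), (21) and (5):

$$
\Big|\int_{-1}^1vf\Big|^2=\Big|\int_{-1}^1(\partial^{-1}v)f'\Big|^2\le2\,\mathcal E_3(\partial^{-1}v)\int_\Pi|f'|^2m^3\le C(T,L)\,\mathcal E_3(\partial^{-1}v)\,Q_T(\varphi).
$$

We conclude by (3). ■

The same cube appears in the elementary bound $\int_\omega\sin^2(k\pi x)\,dx\ge c|\omega|^3$, which gives the uniform observability of the string [21]. Inequality (21) is a version of that bound localized at every point and every scale.

### 2.4 A sufficient condition for an exact description

Condition (9) only prevents the mass from concentrating in small isolated clusters. It allows gaps and zeros of infinite order. It holds, for instance, for doubling densities, for densities that are monotone on each piece of a finite partition into intervals, and for the sets of Theorem 2.3 below.

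**Theorem 2.2** *Let $\theta\in\overline{\mathcal U}_L$ satisfy (9). With constants depending only on $T$, $L$ and $\kappa$,*

$$
Q_T(\varphi)\simeq\int_\Pi|f|^2m\,dA,\qquad J(\theta;v)\simeq\mathcal E_1(v).\tag{22}
$$

*Thus $\mathcal R_\theta=\{v:\mathcal E_1(v)<\infty\}$, and $\varphi\mapsto f$ extends to an isomorphism of $H_\theta$ onto the closure of $\mathcal P$ in $L^2(\Pi,m\,dA)$.*

*Proof.* We claim that $M(3\kappa I)\ge|I|^2\mu(I)/4$. Let $c\in\mathbb R$. If $c\notin2I$, then $|a-c|\ge|I|/2$ on $I$. If $c\in2I$, the same bound holds on $3\kappa I\setminus3I$, whose mass is at least $\mu(3I)$ by (9). This proves the claim.

Lemma 2.3 therefore applies to $\nu(I)=|I|^2\mu(I)/4$, with $A=4$ and $3\kappa$ in place of $\kappa$. By property (b),

$$
w(z)=\frac14\int\sum_{I\ni a}|I|^2\mathcal X_{\Sigma_I}(z)\,d\mu(a)\ge c\int_{\{a:\,d_a(z)>0\}}\min(d_a(z),1)^2\,d\mu(a).
$$

Hardy's inequality on vertical half-lines gives $\int_{\Gamma_a}|f|^2\le4\int_{\Gamma_a}|f'|^2d_a^2$. Integrating in $a$ as in (11), we obtain

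$$
\int_\Pi|f|^2m\le4\int_\Pi|f'|^2\,\widetilde w,\qquad\widetilde w(z)=\int_{\{a:\,d_a(z)>0\}}d_a(z)^2\,d\mu(a).
$$

For $y\le2$ we have $\widetilde w\le Cw$. For $y>2$ we have $\widetilde w\le4Ly^3$ and $w\ge cL$. By (12) and (18),

$$
\int_\Pi|f|^2m\le C\int_\Pi|f'|^2w\le C\,Q(\varphi).
$$

With (5) and (14), this is the first relation in (22). The second follows from (3) and (15). ■

Now let $E\subset[0,1]$ be a closed set of measure $L$ such that, for some $c_0>0$,

$$
|E\cap(a-r,a+r)|\ge c_0r\qquad\text{for all }a\in E,\ 0<r\le1.\tag{23}
$$

Every finite union of nondegenerate closed intervals satisfies (23). Extend $E$ by reflection and periodicity, and put $\delta(x)=\operatorname{dist}(x,E)$. The set $G=\{|y|<\delta(x)\}$ is the union of the open squares whose diagonals are the components of $\mathbb R\setminus E$.

**Theorem 2.3** *Assume (23). A target $v$ is reachable from $E$ if and only if $v\in H_0^1(\Omega)$, $v|_{\mathbb R\setminus E}$ extends holomorphically to $G$, and*

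$$
\mathcal S(v)=\sup_{-1<r<1}\int_{-1}^1\big|v'(x+ir\delta(x))\big|^2dx<\infty.\tag{24}
$$

*Moreover $J(\mathcal X_E;v)\simeq\mathcal S(v)$, with constants depending on $E$ and $T$.*

*Proof.* We use two classical facts about a bounded, simply connected Lipschitz domain $O\ni0$ of the plane.

- The area theorem [5]: for polynomials $P$ with $P(0)=0$, we have $\int_{\partial O}|P|^2|d\zeta|\simeq\int_O|P'|^2\operatorname{dist}(\zeta,\partial O)\,dA$.
- The Coifman–McIntosh–Meyer theorem [4], in its maximal form: the nontangential maximal functions, from either side, of the Cauchy integral of $g\in L^2(\partial O)$ have $L^2$ norm at most $C\|g\|_{L^2}$.

By (23) and periodicity, $\mu((a-r,a+r))\ge cr$ for all $a\in E$ and $r>0$. This implies (9), and also $m\simeq(y-\delta(x))_+$ on $\Pi$.

Let $\gamma_r$ be the curve $x\mapsto x+ir\delta(x)$, $|x|\le1$, and let $\Phi\in\mathcal P$ be the primitive of $f$. The map $\zeta=e^{i\pi z}$ sends the region above $\gamma_1$ onto $O\setminus\{0\}$, where $O$ is a starlike Lipschitz domain and $\operatorname{dist}(\zeta,\partial O)\simeq\min(y-\delta(x),1)$. The area theorem, (12) and (22) give

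$$
Q_T(\varphi)\simeq\int_{\gamma_1}|\Phi|^2|dz|.\tag{25}
$$

Suppose that $v$ satisfies the conditions of the statement. For $0<r<1$,

$$
\int_{-1}^1vf\,dx=-\int_{-1}^1v'\Phi\,dx=-\int_{\gamma_r}v'\Phi\,dz.
$$

The second equality is Cauchy's theorem in each square. The corners do not contribute: (24) gives $\int_{G\cap S}|v'|^2\delta^{-1}dA<\infty$, so the integrals over a suitable sequence of vertical cuts approaching a corner tend to zero. Using the Cauchy–Schwarz inequality, letting $r\to1$, and applying (25) and (3), we get $J(\mathcal X_E;v)\le C\mathcal S(v)$.

Conversely, let $J=J(\mathcal X_E;v)<\infty$. Then $v\in H_0^1(\Omega)$ and $\|v'\|_{L^2}^2\le CJ$. By (3) and (25), there is $g\in L^2(\gamma_1)$ with $\|g\|^2\le CJ$ and

$$
b_k:=\frac12\int_{-1}^1v'e^{ik\pi x}dx=\frac12\int_{\gamma_1}g(\xi)e^{ik\pi\xi}d\xi,\qquad k\ge1.
$$

The function

$$
H(z)=\frac12\int_{\gamma_1}\frac{g(\xi)\,e^{i\pi\xi}}{e^{i\pi z}-e^{i\pi\xi}}\,d\xi
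$$

is holomorphic in $\{y<\delta(x)\}$ and equals $\sum_{k\ge1}b_ke^{-ik\pi z}$ for $y<0$. Since $v'$ is even and has mean zero, $v'(x)=H(x)+H(-x)$ on $\mathbb R\setminus E$. This gives the extension to $G$.

In the variable $\zeta$, the function $H$ is a Cauchy integral over $\partial O$. The points $x+ir\delta(x)$, $|r|<1$, $x\notin E$, lie in an exterior nontangential region at $x+i\delta(x)$. The maximal estimate bounds the part of (24) over $x\notin E$ by $C\|g\|^2$. The part over $E$ is at most $C\|v'\|_{L^2}^2$. Hence $\mathcal S(v)\le CJ$. ■

### 2.5 Smooth targets and sharpness

We return to an arbitrary density and put $m_*(r)=\min_xm(x+ir)$. Write $v=\sum v_k\sin(k\pi x)$. Let $\mathcal H^s$ be the space defined by $\sum k^{2s}|v_k|^2<\infty$. Let $\mathcal G^\sigma$ be the Gevrey class defined by $\sum e^{\varepsilon k^{1/\sigma}}|v_k|^2<\infty$ for some $\varepsilon>0$.

**Theorem 2.4** *Let $\theta\in\overline{\mathcal U}_L$, $s\ge1$ and $\sigma>1$.*

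*(i) If $m_*(r)\ge cr^{2s-1}$ on $(0,1]$ for some $c>0$, then $\mathcal H^s\subset\mathcal R_\theta$. Conversely, this inclusion implies $m_*(r)\ge cr^{2s-1}|\log r|^{-2s-1}$ for small $r$.*

*(ii) $\bigcap_s\mathcal H^s\subset\mathcal R_\theta$ if and only if $m_*(r)\ge cr^N$ on $(0,1]$ for some $c,N>0$.*

*(iii) $\mathcal G^\sigma\subset\mathcal R_\theta$ if and only if $r^{1/(\sigma-1)}\log m_*(r)\to0$ as $r\to0$.*

*Proof.* Let $(\beta_k)$ be positive and nonincreasing. By (3), (5) and the uniform boundedness principle, all $v$ with $\sum|v_k|^2/\beta_k<\infty$ are reachable if and only if

$$
\sum\beta_k|c_k|^2\le C\,Q(\varphi)\qquad\text{for all finite sums }\varphi.\tag{26}
$$

We begin with sufficiency. In case (i), any real number is at distance at least $|I|/4$ from one of the two outer quarters of $I\in\mathcal D$. Hence $M(I)\ge c'|I|^{2s+1}$. Lemma 2.3 applies to $\nu(I)=c'|I|^{2s+1}$, and property (b) with $a=x$ gives $w\ge c\min(y,1)^{2s+1}$. Parseval's identity then yields (26) with $\beta_k=k^{-2s}$.

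In case (iii), (21) and Parseval's identity give, for any numbers $r_k>0$,

$$
Q(\varphi)\ge c\sum k^2|c_k|^2\int_0^\infty e^{-2\pi ky}m_*(y)^3dy\ge c\sum|c_k|^2e^{-2\pi kr_k}m_*(r_k)^3.
$$

For $r_k=\varepsilon k^{1/\sigma-1}/(4\pi)$ we have $\log m_*(r_k)=o(k^{1/\sigma})$. So (26) holds with $\beta_k=e^{-\varepsilon k^{1/\sigma}}$, for every $\varepsilon>0$.

For necessity we use powers of a Dirichlet kernel,

$$
g_{n,p}(z)=\Big(\frac1n\sum_{k=1}^ne^{ik\pi z}\Big)^p,\qquad n\ge5,\ p\ge1.
$$

Their coefficients are nonnegative, have sum 1, and vanish outside $p\le k\le np$. For $y\ge0$, the bracket has modulus at most $e^{-\pi y/2}/(n|\sin(\pi z/2)|)$, and $|\sin(\pi z/2)|\ge|z|$ when $|x|\le1$. Hence $|g_{n,p}|\le e^{-\pi y}$ on the upper half-plane, and

$$
|g_{n,p}(z)|\le3^{-p}e^{-\pi y/2}\qquad\text{if }\operatorname{dist}(x,2\mathbb Z)+y\ge5/n.\tag{27}
$$

Take $f=g_{n,p}(\cdot-x_0)$, where $x_0$ realizes $m_*(5/n)$. On the triangle $|x-x_0|+y<5/n$ we have $m\le m_*(5/n)$. Moreover $\sum|c_k|^2\ge1/(np)$. Therefore (26) and (14) imply

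$$
\frac{\beta_{np}}{np}\le C\big(n^{-2}m_*(5/n)+9^{-p}\big).\tag{28}
$$

In case (i), take $p=\lceil(2s+1)\log n\rceil$. The last term is then negligible, and $m_*(5/n)\ge cn^{1-2s}(\log n)^{-2s-1}$ for large $n$. In case (iii), take $p=\lceil n^{1/(\sigma-1)}\rceil$, so that $np\le p^\sigma$. For every $\varepsilon\in(0,1)$, (28) gives $m_*(5/n)\ge e^{-2\varepsilon p}$ for large $n$. In both cases we conclude by the monotonicity of $m_*$.

Finally, by the Banach–Steinhaus theorem, the Fréchet space $\bigcap_s\mathcal H^s$ is contained in $\mathcal R_\theta$ if and only if some $\mathcal H^s$ is. So (ii) follows from (i). ■

As an example, consider the open set

$$
\omega=\bigcup_{k\ge1}\ \bigcup_{0\le j<2^k}\big(j2^{-k},\,(j+\varepsilon k^{-2})2^{-k}\big),\qquad0<\varepsilon<\tfrac12.
$$

It has measure less than $2\varepsilon$, and $m_*(r)\ge cr/\log^2(2/r)$ on $(0,1]$. From this single set, of arbitrarily small measure, every target in $\bigcup_{s>1}\mathcal H^s$ is reached exactly.

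**Proposition 2.1** *There is an open set $\omega\subset\Omega$ with the following properties. Some target with $\mathcal E_1(v)<\infty$ is not reachable from $\omega$. For each $1\le q<3$, some target with $\mathcal E_q(\partial^{-1}v)<\infty$ is not reachable from $\omega$.*

*Proof.* For $j\ge1$, let $a_j=2^{-j}$, $n_j=2^{j+5}$ and $\varepsilon_j=3^{-n_j}$. Set $\omega=\bigcup_j(a_j-\varepsilon_j,a_j+\varepsilon_j)$. Fix a large $j$, and write $n=n_j$, $\varepsilon=\varepsilon_j$, $g=g_{n,2n}$ and $f=g(\cdot-a_j)+g(\cdot+a_j)$. For $a\in\omega$,

$$
f(z+a)-f(z-a)=\big[g(z+a-a_j)-g(z-a+a_j)\big]+\big[g(z+a+a_j)-g(z-a-a_j)\big].
$$

By (27), the second bracket is $O(\varepsilon^2e^{-\pi y/2})$ on $\Gamma_0$. So is the first one, unless $|a-a_j|<\varepsilon$, in which case it is $O(n^2\varepsilon e^{-\pi y})$. By (13), $Q(\varphi)\le Cn^4\varepsilon^3$.

On the disc with center $a_j+2in^{-3}$ and radius $n^{-3}$, we have $m\ge2\varepsilon$. On this disc $g(z-a_j)=1+O(1/n)$ and $|g'(z-a_j)|\ge1$, while $g(z+a_j)$ and $g'(z+a_j)$ are exponentially small. Hence

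$$
\int_\Pi|f|^2m\ge cn^{-6}\varepsilon,\qquad\int_\Pi|f'|^2m^q\ge cn^{-6}\varepsilon^q.
$$

Letting $j\to\infty$, we see that neither quadratic form is bounded on $\{Q\le1\}$. By the uniform boundedness principle, each admits a continuous linear functional that is unbounded on this set. Since $m\le2y$, both forms are at most $C\sum|c_k|^2$. The functional can therefore be written $f\mapsto\int_{-1}^1vf$, with $v$ odd and in $L^2$. We conclude by (15) and (3). ■

## 3 Mathematical analysis of (P)

In this section functions are real valued. For $\varphi\in H^{-1}(\Omega)$ and $g\in L^2((0,T)\times\Omega)$, put

$$
F_\varphi(x)=\int_0^T|e^{t\Delta}\varphi(x)|^2dt,\qquad\Psi g=\int_0^Te^{t\Delta}g(t)\,dt.
$$

We have $\int_\Omega F_\varphi\simeq\|\varphi\|_{H^{-1}}^2$, and $\Psi$ is bounded with values in $H_0^1(\Omega)$. After reversing time in $h$, the final state of (1) is $\Psi(\theta h)$. For $v\in H_0^1(\Omega)$, formula (3) becomes

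$$
J(\theta;v)=\sup_{\varphi\in H^{-1}}\Big\{2\langle v,\varphi\rangle-\int_\Omega\theta F_\varphi\Big\}.\tag{29}
$$

### 3.1 Relaxation

By (29), $J(\cdot\,;v)$ is weak-$\star$ lower semicontinuous. Also, a constant density $\alpha$ satisfies $J(\alpha;v)\le C\|v\|_{H_0^1}^2/\alpha$. Hence the problem

$$
(RP)\qquad\overline J(v)=\min_{\theta\in\overline{\mathcal U}_L}J(\theta;v)
$$

has a solution and a finite value. In contrast with the null control case of [18], the cost need not be weak-$\star$ continuous. Indeed, by Theorem 2.1, a nowhere analytic target has infinite cost for every support that misses an interval. We use the following substitute.

**Lemma 3.1** *If $\theta_n\rightharpoonup\theta$ weak-$\star$ in $L^\infty(\Omega;[0,1])$ and $h\in L^2((0,T)\times\Omega)$, then $\Psi(\theta_nh)\to\Psi(\theta h)$ strongly in $H_0^1(\Omega)$.*

*Proof.* The contribution of the times $t<\tau$ is at most $C\|h\|_{L^2((0,\tau)\times\Omega)}$, uniformly in $n$. On functions supported in $t\ge\tau>0$, the operator $\Psi$ is compact. ■

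**Theorem 3.1** *For every $v\in H_0^1(\Omega)$, the infimum of $(P)$ equals $\overline J(v)$. In particular, every such $v$ is exactly reachable from some open set of measure $L$.*

*Proof.* Let $\theta$ be any density with values in $[0,1]$, let $J(\theta;\tilde v)<\infty$, and let $\eta>0$. We claim that there are an open set $\omega$ with $|\omega|=\int_\Omega\theta$ and a control $h$ vanishing outside $(0,T)\times\omega$ such that

$$
\|h\|_{L^2}\le J(\theta;\tilde v)^{1/2}+\eta,\qquad\|\Psi h-\tilde v\|_{H_0^1}\le\eta.
$$

To see this, truncate a minimal control to a bounded function $\tilde h$, with $\Psi(\theta\tilde h)$ close to $\tilde v$. Choose open sets of the required measure with $\mathcal X_{\omega_n}\rightharpoonup\theta$. Then $\|\mathcal X_{\omega_n}\tilde h\|_{L^2}^2\to\iint\theta\tilde h^2$, and by Lemma 3.1 the control $h=\mathcal X_{\omega_n}\tilde h$ works for large $n$.

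Let $\theta^*$ solve $(RP)$, and fix $\varepsilon\in(0,1)$. Apply the claim to $v$ and $(1-\varepsilon)\theta^*$, whose cost is $\overline J(v)/(1-\varepsilon)$. This gives $\omega_0$, $h_0$ and a residual $v_1=v-\Psi h_0$. For $j\ge1$, apply it to $v_j$ and the constant density $\varepsilon L2^{-j}$. This gives $\omega_j$, $h_j$ and $v_{j+1}=v_j-\Psi h_j$.

Each residual can be made as small as we wish. We may therefore arrange that $v_j\to0$ and $\|h_j\|_{L^2}\le\varepsilon2^{-j}$ for $j\ge1$. The control $\sum_jh_j$ reaches $v$ exactly, with norm at most $(\overline J(v)/(1-\varepsilon))^{1/2}+2\varepsilon$. It acts on the open set $\bigcup_j\omega_j$, which has measure at most $L$. Enlarge this set to measure $L$ and let $\varepsilon\to0$. ■

### 3.2 Existence of classical solutions for generic targets

**Theorem 3.2** *Fix $T$ and $L$. There is a dense $G_\delta$ subset of $H_0^1(\Omega)$ such that, for each $v$ in it, $(RP)$ has exactly one solution, and this solution is the characteristic function of an open set $\omega_v$. Thus $\omega_v$ is the unique solution of $(P)$, up to null sets. The set $\omega_v$ is dense in $\Omega$, and no finite union of intervals of measure $L$ reaches $v$.*

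*Proof.* We use a saddle point formulation, as was done for null controls in [11]. Let $F^*$ denote the right-continuous decreasing rearrangement of $F$, and put

$$
N(\varphi)=\max_{\theta\in\overline{\mathcal U}_L}\int_\Omega\theta F_\varphi=\int_0^LF_\varphi^*.
$$

This functional is continuous and coercive on $H^{-1}$. It is strictly convex by (4) and the injectivity of $e^{T\Delta}$. So $2\langle v,\varphi\rangle-N(\varphi)$ has a unique maximizer $\varphi_v$. By the minimax theorem [23] and homogeneity,

$$
\overline J(v)=\max_\varphi\{2\langle v,\varphi\rangle-N(\varphi)\}=N(\varphi_v).
$$

Hence $\overline J$ is convex and locally bounded, and therefore continuous. The saddle points of the expression in (29) are the pairs $(\theta,\varphi_v)$ where $\theta$ solves $(RP)$. They are also the pairs $(\theta,\varphi)$ satisfying

$$
\int_\Omega\theta F_\varphi=N(\varphi),\qquad v=\Psi(\theta e^{t\Delta}\varphi).\tag{30}
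$$

Put $\lambda_v=F_{\varphi_v}^*(L)$ and $\omega_v=\{F_{\varphi_v}>\lambda_v\}$. This set is open, since $F_{\varphi_v}$ is an increasing limit of continuous functions, and $|\omega_v|\le L$. By (30), every solution of $(RP)$ equals 1 on $\omega_v$ and 0 on $\{F_{\varphi_v}<\lambda_v\}$. For the first assertion, it is thus enough to prove that $|\omega_v|=L$ generically.

Call $v$ *elementary* if $\varphi_v$ is a nonzero finite sine sum. Then $F_{\varphi_v}$ is a nonconstant trigonometric polynomial, so $F_{\varphi_v}^*$ is continuous and $|\omega_v|=L$.

*Step 1: elementary targets are dense.* Let $(\theta,\varphi)$ satisfy (30) for a given $v$. On the level set $\{F_\varphi=\lambda_v\}$, approximate $\theta$ weak-$\star$ by characteristic functions with the same integral. This preserves the first relation in (30), and by Lemma 3.1 it changes the target arbitrarily little. We may therefore assume that $\theta=\mathcal X_E$, with $E$ measurable.

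Let $\chi$ be a cosine polynomial and $\psi_k=2\pi k\,\chi\sin(k\pi x)$. Expanding the product shows that, as $k\to\infty$,

$$
e^{t\Delta}\psi_k-e^{-k^2\pi^2t}\psi_k\to0\quad\text{in }L^2((0,T)\times\Omega).
$$

In particular, $e^{t\Delta}\psi_k$ is bounded in this space and concentrates at $t=0$. Its product with any fixed $L^2$ function thus tends to zero in $L^1$. For fixed $\phi\in H^{-1}$ and $\alpha\in\mathbb R$, it follows that

$$
\big\|F_{\phi+\alpha\psi_k}-F_\phi-\alpha^2\chi^2\big(1-\cos(2k\pi x)\big)\big\|_{L^1}\to0.\tag{31}
$$

Given $0<\varepsilon<L$, set $\varphi_\varepsilon=\varphi+\varepsilon n^{-1/2}\sum_{j=1}^n\psi_{k_j}$, with the following choices. First take $\chi^2$ close to $\mathcal X_E$ in $L^1$. Next take $n$ large; the average of $n$ distinct functions $\cos(2k_j\pi x)$ has $L^2$ norm at most $n^{-1/2}$. Finally choose $k_1<\dots<k_n$ successively large, using (31). We obtain

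$$
\|F_{\varphi_\varepsilon}-F_\varphi-\varepsilon^2\mathcal X_E\|_{L^1}<\varepsilon^3,\qquad\|F_{\varphi_\varepsilon-\varphi}\|_{L^1}<2\varepsilon^2.
$$

Both inequalities persist when $\varphi_\varepsilon$ is replaced by a long partial sum of its sine series. This sum is nonzero, since $\varepsilon<L$.

Let $\omega$ be the superlevel set of $F_{\varphi_\varepsilon}$ of measure $L$. Since $E$ is a maximizing set for $F_\varphi$,

$$
0\le\int_\Omega(\mathcal X_\omega-\mathcal X_E)F_{\varphi_\varepsilon}\le-\varepsilon^2|E\setminus\omega|+\varepsilon^3.
$$

Thus $|E\setminus\omega|=|\omega\setminus E|\le\varepsilon$. By (30), the target $\Psi(\mathcal X_\omega e^{t\Delta}\varphi_\varepsilon)$ is elementary. It converges to $v$ as $\varepsilon\to0$.

*Step 2: if $v$ is elementary and $v_n\to v$, then $|\omega_{v_n}|\to L$.* The sequence $\varphi_{v_n}$ is bounded. By weak lower semicontinuity of $N$, its weak limit points maximize $2\langle v,\cdot\rangle-N$. Hence $\varphi_{v_n}\rightharpoonup\varphi_v$.

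Write $F_n=F_{\varphi_{v_n}}$ and $F=F_{\varphi_v}$. The heat flows converge pointwise for $t>0$. Fatou's lemma gives $\liminf F_n\ge F$ everywhere, and hence $\liminf F_n^*\ge F^*$. Let $\lambda'\in[0,\infty]$ be a limit point of $\lambda_{v_n}$. Since $F_n^*\ge\lambda_{v_n}$ on $(0,L)$, Fatou's lemma also gives

$$
\int_0^L\max(F^*,\lambda')\le\lim_n\overline J(v_n)=\int_0^LF^*.
$$

By continuity of $F^*$, this forces $\lambda'\le\lambda_v$. Every point of $\omega_v$ therefore belongs to $\omega_{v_n}$ for large $n$, which proves the claim.

*Step 3: conclusion.* By Steps 1 and 2, the interior of $\{v:|\omega_v|>L-1/j\}$ is dense for each $j\ge1$. By Baire's theorem, $|\omega_v|=L$ on a dense $G_\delta$ set.

For each interval $I\subset\Omega$ with rational endpoints and each integer $n$, the set $\{v:\|v\|_{H^2(I)}\le n\}$ is closed and has empty interior in $H^1_0(\Omega)$. We remove these countably many sets. By Theorem 2.1, a reachable state is analytic on any open interval missed by the support. So the remaining targets can only be reached from dense supports. A finite union of intervals of measure $L<1$ is not dense. ■

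Step 1 also shows that, for a dense set of targets, the unique optimal support is a finite union of intervals.

## 4 Concluding remarks

The local mass $m$ of the actuator governs the reachable space of (1). It determines this space exactly for reverse doubling densities, and gives the bounds (8) for all densities. By Proposition 2.1, the condition $\mathcal E_1(v)<\infty$ is not sufficient in general. The obstruction in that example is a very short isolated interval, which hardly observes solutions that are odd about its center. An exact description for all densities remains open, as does the logarithmic gap in Theorem 2.4(i).

Theorem 3.2 concerns generic, hence rough, targets. The null control problem of [18] corresponds to the targets $-e^{T\Delta}u^0$, which form a meagre set. Our result therefore does not contradict the ill-posedness suggested by the computations there.

Finally, Section 2 relies on the splitting of a one-dimensional wave into two travelling waves. Finding the analogue of the weight $m$ in several space dimensions, or for rough diffusion coefficients, would require a different argument.
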